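# Iteration Lower Bounds for ϵ-Approximation by Parallel Algorithms in Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive-learning-rate optimization algorithms bring the averaged variational inequality of a constrained nonconvex problem below $\epsilon^2$ in $\mathcal O(\epsilon^{-4})$ iterations, a count that does not improve with the mini-batch size. We ask how much a randomized algorithm can gain by evaluating polynomially many exact gradients per iteration at points of its choice. For differentiable 1-Lipschitz objectives on the unit ball of $\mathbb R^d$, we prove that $\min\{\epsilon^{-4},\sqrt d/\epsilon,d\}$ iterations are necessary, up to logarithmic factors. Thus, stochastic gradient descent remains optimal for runs of up to about $d^{2/3}$ iterations, compared with $d^{1/2}$ for convex objectives. The bound is tight up to logarithmic factors when $d\ge\epsilon^{-6}$ or $d\le\epsilon^{-2}$; a gap remains in between. We also show that convex objectives need only about $d^{1/3}\epsilon^{-4/3}$ iterations under the same measure, so nonconvexity has a polynomial cost for parallel algorithms.**

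***Index Terms*—ϵ-approximation, lower bound, mini-batch size, nonconvex optimization, parallel algorithm, variational inequality.**

## I. Introduction

Adaptive-learning-rate optimization algorithms (ALROAs) are normally run with mini-batches. The gradients in a batch can be computed simultaneously, whereas the iterations must follow one another. It is therefore important to know how far large batches can reduce the number of iterations.

This paper studies the question for the performance measure of Iiduka [1]. There, iterates $x_1,\dots,x_K$ in a convex set $X$ form an ϵ-approximation for an objective $f$ if

$$\frac1K\sum_{k=1}^K\mathbb E[\langle x_k-x,\nabla f(x_k)\rangle]\le\epsilon^2\qquad(x\in X).\tag{1}$$

In the terminology of [2], (1) is an expected variational inequality. Throughout this section, $X$ is the unit ball of $\mathbb R^d$ and $\|\nabla f\|\le1$. As in [1], no Lipschitz constant is prescribed for $\nabla f$.

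### A. Existing results

Iiduka showed that a family of ALROAs, including stochastic gradient descent (SGD) and AMSGrad, satisfies (1) after $\mathcal O(\epsilon^{-4})$ iterations under boundedness and monotonicity conditions on the preconditioners. Cutting-plane methods with accuracy certificates [3] satisfy a weighted form of (1) after $\mathcal O(d\ln(1/\epsilon))$ exact gradients.

For convex $f$, (1) bounds the expected suboptimality by $\epsilon^2$. The classical lower bounds [4] then show that $\min\{\epsilon^{-4},d\}$ is optimal, up to logarithms, when each iteration examines one point. In that model, convex and nonconvex objectives are equally hard.

Batches spread over different points are more powerful. They accelerate convex minimization through randomized smoothing [5], [6]. Lower bounds for such parallel algorithms were obtained in [6]–[9]. The strongest one that we know to apply to (1) is $\min\{\epsilon^{-4},\sqrt d\}$, up to logarithms, due to Bubeck et al. [6].

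### B. Motivation

Section IV-C of [1] closes by observing that its iteration count is independent of the batch size, so its analysis cannot show any benefit from larger batches. By the preceding discussion, a worst-case improvement in high dimensions would have to come from spreading the batch over different points.

For convex minimization, this helps as soon as $d\ll\epsilon^{-8}$. However, (1) is intended for nonconvex objectives. We would like to know whether the same gain is available for them.

### C. Contribution

Our first contribution is a lower bound for all randomized algorithms that examine $s$ arbitrary points per iteration (Theorem IV.1). With $\Lambda=\ln(32d^2s)$ and an absolute constant $c>0$, it reads

$$K+1\ge c\min\left\{\frac1{\epsilon^4},\ \frac1\epsilon\sqrt{\frac d\Lambda},\ \frac d\Lambda\right\}.\tag{2}$$

The hard objectives are infinitely differentiable and 1-weakly convex. If $d\ge\Lambda\epsilon^{-6}$, the count $\epsilon^{-4}$ therefore cannot be improved by more than a constant factor.

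Our second contribution is that convex objectives admit an ϵ-approximation in $\tilde{\mathcal O}(d^{1/3}\epsilon^{-4/3})$ iterations with polynomial batches (Theorem IV.2). We obtain this by a reduction to the minimization algorithm of [6]. Consequently, no convex example can prove (2) when $\epsilon^{-2}\ll d\ll\epsilon^{-8}$.

Table I summarizes the results. We do not close the gap in its third row.

**TABLE I:** Iterations needed for ϵ-approximation with polynomial batch sizes, with logarithmic factors omitted

| Dimension | Lower bound from [6] | Lower bound, this work | Upper bound [1], [3] | Upper bound, convex $f$ |
|---|---|---|---|---|
| $d\ge\epsilon^{-8}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| $\epsilon^{-6}\le d\le\epsilon^{-8}$ | $\sqrt d$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $d^{1/3}\epsilon^{-4/3}$ |
| $\epsilon^{-2}\le d\le\epsilon^{-6}$ | $\sqrt d$ | $\sqrt d/\epsilon$ | $\min\{\epsilon^{-4},d\}$ | $d^{1/3}\epsilon^{-4/3}$ |
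| $d\le\epsilon^{-2}$ | $\sqrt d$ | $d$ | $d$ | $d$ |

### D. Comparisons with recent studies

Parallel lower bounds for finding stationary points are known for smooth functions [10] and weakly convex functions [11], [12]. Kornowski [13] proved a sequential lower bound for Goldstein stationarity. These theorems do not imply bounds for (1), which can hold far from every stationary point. For example, let $f(x)=-\|x\|^2/2$ and average over two opposite points of norm $1/2$. To refute (1), one needs a single comparison point that works against all the points an algorithm can reach.

Our construction borrows two ideas. The first is the *wall* of [6], which shields Nemirovski's maximum of linear functions [7] from distant queries. The second is a chain of blocks in which progress in one block unlocks the next. It appears in [13] and in [11], where it is attributed to Li and Pan.

We give each block its own wall, use that wall to protect the passage to the next block, and keep the whole function compatible with one comparison point. A chain of $J$ blocks of length $m$ then fits in dimension $\tilde{\mathcal O}(Jm^2)$. The corresponding chain in [11, Proposition 4] uses dimension $\tilde{\mathcal O}(Jm^3)$. With that requirement, the middle term of (2) would be $d^{1/3}\epsilon^{-4/3}$, and there would be no separation from the convex case. The last row of Table I needs only $m=1$, a single-level chain similar in spirit to that of [10].

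Section II gives the setting, and Section III states the problem and the known upper bounds. Section IV presents the results, and Section V concludes. All proofs are in the Supplementary Material.

## II. Mathematical Preliminaries

### A. Notation and definitions

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $P_X$ is the projection onto $X$. A function $f$ is *$\rho$-weakly convex* if $f+(\rho/2)\|\cdot\|^2$ is convex. Thus, $\rho=0$ means convexity, and we let $\rho=\infty$ mean no restriction. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors.

We use the following estimate [14, Lemma 2.2]. If $v$ is uniform on the unit sphere of $\mathbb R^q$, then for every fixed $z$ and $\tau>0$,

$$\mathbb P\big(|\langle v,z\rangle|>\tau\|z\|\big)\le2e^{-q\tau^2/2}.\tag{3}$$

### B. Assumptions on the set, objective, and algorithm

**Assumption II.1**

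(A1) [Constrained set] *$X=\{x\in\mathbb R^d:\|x\|\le R\}$, where $R>0$.*

(A2) [Objective function] *$f$ belongs to the class $\mathcal F(M,\rho)$ of differentiable, $\rho$-weakly convex functions on $\mathbb R^d$ with $\|\nabla f\|\le M$.*

(A3) [Algorithm] *A $(K,s)$-algorithm performs $K$ iterations. In each, it selects at most $s$ points of $\mathbb R^d$ and receives $f$ and $\nabla f$ at those points. It then outputs $\hat x\in X$. Every choice is a measurable function of a random seed and the answers from earlier iterations.*

Every $f$ in (A2) is a finite-sum or online objective in the sense of [1], with all losses equal to $f$. Hence, our lower bounds hold in both stochastic settings.

We define

$$\kappa:=\frac{MR}{\epsilon^2},\qquad\nu:=\frac{\min\{\rho R^2,MR\}}{\epsilon^2},\qquad\Lambda:=\ln(32d^2s).$$

We assume $\kappa\ge1$, since otherwise $\hat x=0$ solves the problem below.

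## III. ϵ-Approximation Problem

**Problem III.1** *Under Assumption II.1, determine the least $K$, denoted by $K^\star(\rho,s)$, for which some $(K,s)$-algorithm satisfies*

$$\mathbb E[\langle\hat x-x,\nabla f(\hat x)\rangle]\le\epsilon^2\qquad(x\in X,\ f\in\mathcal F(M,\rho)).\tag{4}$$

Condition (1) is the case where $\hat x$ is a uniformly chosen iterate. Condition (4) also permits unequal weights and points that were never examined.

### A. Related work

The following bounds are known. Part i) is the regret bound of [15] for projected SGD, which is an instance of Algorithm 1 in [1]. Part ii) is the certificate argument of [3] applied to the center-of-gravity method.

**Proposition III.1** *For all $\rho\in[0,\infty]$ and $s\ge1$,*

i) *$K^\star(\rho,s)\le\lceil\kappa^2\rceil$;*

ii) *$K^\star(\rho,s)\le\lceil3d\ln(2\kappa)\rceil$.*

We also use the following result on function values.

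**Proposition III.2** [6, Theorem 4] *Let $h:\mathbb R^d\to\mathbb R$ be convex, differentiable, and $L$-Lipschitz, with a minimizer within distance $R_0$ of a given point. A randomized algorithm finds $z$ with $h(z)-\min h\le\delta$, with probability at least $1-\zeta$. It uses $\tilde{\mathcal O}(d^{1/3}(LR_0/\delta)^{2/3})$ iterations and $\tilde{\mathcal O}(d^{4/3}(LR_0/\delta)^{8/3})$ gradients in total. The dependence on $1/\zeta$ is polylogarithmic.*

## IV. Number of Iterations Needed for ϵ-Approximation

### A. Lower bound for nonconvex objectives

Fix positive integers $J$ and $m$ with $p:=\lfloor d/J\rfloor\ge m$. Split the first $Jp$ coordinates of $x\in\mathbb R^d$ into blocks $x^1,\dots,x^J\in\mathbb R^p$. For each $j\in[J]$, take orthonormal vectors $v_{j,1},\dots,v_{j,m}\in\mathbb R^p$. Set

$$\theta:=\frac1{24m},\qquad c_i:=1\ \ (i<m),\qquad c_m:=\frac1{\sqrt m}.$$

Let $\psi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ for $t\in[0,1]$, and $1$ for $t\ge1$. Then $0\le\psi'\le3/2$, and $\psi'$ is 6-Lipschitz. We define linear pieces, walls, and gates by

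$$\begin{aligned}
\ell_{j,i}(x)&:=-c_i\langle v_{j,i},x^j\rangle-\frac im,\\
W_j(x)&:=\min_{a\in[0,\infty)^m}\left\{\sqrt{1+\Big\|x^j-\sum_{i}a_iv_{j,i}\Big\|^2}+\theta\sum_ia_i\right\},\\
g_j(x)&:=\frac{\langle v_{j,m},x^j\rangle-\theta W_j(x)}{\sqrt m},\qquad Q_j:=\psi\circ g_j,\qquad Q_0:=1.
\end{aligned}$$

The unscaled hard function is

$$F:=G-6\sum_{j=1}^{J-1}Q_j,\qquad G:=\max_{j\in[J],\,i\in[m]}\max\big\{W_j-6,\ \ell_{j,i}-6(1-Q_{j-1})\big\}.\tag{5}$$

The comparison point $u$ has blocks $u^j:=4\sum_iv_{j,i}/c_i$, and its remaining coordinates are zero.

The offsets $i/m$ make the vectors of a block appear one at a time. A query with a large unexplored component could overcome these offsets, but the wall then dominates the maximum. The gate $Q_j$ stays closed until $v_{j,m}$ is known, and it hides block $j+1$ in the meantime. The term $\theta W_j$ in $g_j$ prevents a distant query from opening the gate by chance.

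Smoothing and rescaling (5) gives our main result.

**Theorem IV.1** *Let $\rho\in[0,\infty]$, $s\ge1$, and $c:=1/60000$.*

i) *Under (A1)–(A3),*

$$K^\star(\rho,s)+1\ge c\min\left\{\kappa^2,\ \sqrt{\frac{(1+\nu)d}{\Lambda}},\ \frac d\Lambda\right\}.\tag{6}$$

*This remains true if the objectives are restricted to be infinitely differentiable and each query returns derivatives of all orders.*

ii) *If $X$ is instead the cube $[-\sqrt D/2,\sqrt D/2]^d$, then (6) holds with $R:=\sqrt{dD/(16\ln(4d))}$ in the definitions of $\kappa$ and $\nu$.*

Here, $D$ is the squared coordinatewise diameter used in [1, (A7)].

### B. Upper bound for convex objectives

Proposition III.2 controls function values, whereas (4) requires a certificate made of gradients. The next theorem shows that the certificate costs only polylogarithmically more iterations. Its proof adapts the recursive regularization of Allen-Zhu [16].

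**Theorem IV.2** *Under (A1)–(A3), there is a batch size $s$, polynomial in $d$ and $\kappa$, such that*

$$K^\star(0,s)=\tilde{\mathcal O}\big(d^{1/3}\kappa^{2/3}\big).$$

### C. Comparison of the lower and upper bounds

Suppose that $\rho\ge M/R$, which includes the unrestricted class of [1]. Then $\nu=\kappa$, and Theorem IV.1 and Proposition III.1 give

$$\begin{aligned}
c\kappa^2&\le K^\star(\rho,s)+1\le\kappa^2+2&&\text{if }d\ge\kappa^3\Lambda,\\
cd/\Lambda&\le K^\star(\rho,s)+1\le3d\ln(2\kappa)+2&&\text{if }d\le\kappa\Lambda.
\end{aligned}$$

The first condition says that the run length $\kappa^2$ of SGD is at most $(d/\Lambda)^{2/3}$. In this range, using full batches of size $s$ multiplies the worst-case gradient complexity by order $s$ and saves at most a constant factor in iterations. Under the second condition, the sequential center-of-gravity method is optimal up to logarithms.

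To compare the convex and nonconvex classes, let $\kappa=d^a$ with a fixed $a\in(1/4,1)$. Up to logarithms, convex objectives need at most $d^{(1+2a)/3}$ iterations with a suitable polynomial batch size. Nonconvex objectives need at least $d^{\min\{2a,(1+a)/2\}}$ iterations with every polynomial batch size. The latter exponent is strictly larger throughout this interval. For $a=1/3$, the two counts are $d^{5/9}$ and $d^{2/3}$.

For $\rho=0$, (6) recovers the order $\min\{\kappa^2,\sqrt d\}$ of [6], up to logarithms. Between $\rho=\epsilon^2/R^2$ and $\rho=M/R$, its middle term grows like $\sqrt\rho$.

## V. Conclusion

We bounded how far parallel gradient evaluations can improve the ϵ-approximation results of [1]. For 1-Lipschitz objectives on the unit ball and polynomial batch sizes, the count $\epsilon^{-4}$ is optimal down to dimension about $\epsilon^{-6}$. A nearly linear number of iterations in $d$ is necessary once $d\le\epsilon^{-2}$.

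Between these ranges, the answer lies between $\sqrt d/\epsilon$ and $\min\{\epsilon^{-4},d\}$, up to logarithms. These differ by a factor of at most $d^{1/4}$, and the exact order there remains open.

## Supplementary Material

### A. Regularity and the comparison point

Each $W_j$ is convex, being a partial minimum of a jointly convex function. It is also 1-Lipschitz and at least 1. Hence, $g_j$ is concave, depends only on $x^j$, and has Lipschitz constant

$$\gamma:=\frac{25}{24\sqrt m}.$$

In (5), a term $+6Q_{j-1}$ with $j\ge2$ cancels one term of the sum. Thus, $F$ is the maximum of finitely many *branches*

$$\phi-6\sum_{j\in S}Q_j+\text{constant},\tag{7}$$

where $S\subset[J-1]$ and $\phi$ is one of the convex 1-Lipschitz functions $W_j-6$ or $\ell_{j,i}$. Since $Q_{j-1}\le1$, a branch attaining the maximum at $x$ satisfies $\phi(x)\ge G(x)$.

**Lemma A.1** *$F$ has Lipschitz constant $L:=1+10\sqrt{(J-1)/m}$. It is $(40/m)$-weakly convex, and it is convex if $J=1$.*

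*Proof:* The functions $6Q_j$ depend on disjoint blocks and have Lipschitz constant $9\gamma\le10/\sqrt m$. The Cauchy–Schwarz inequality gives the first claim for every branch, and hence for $F$.

Let $w$ be a supergradient of $g_j$ at $x$. Since $\psi'$ is nonnegative and 6-Lipschitz,

$$Q_j(y)\le Q_j(x)+\psi'(g_j(x))\langle w,y-x\rangle+3\gamma^2\|y^j-x^j\|^2.$$

Therefore, $y\mapsto-Q_j(y)+3\gamma^2\|y^j\|^2$ has a supporting affine function at every point and is convex. The blocks are disjoint, so every branch is weakly convex with parameter $36\gamma^2\le40/m$. Taking a maximum preserves this property. If $J=1$, every branch is convex. ∎

**Lemma A.2** *For almost every $x$, we have $\langle x-u,\nabla F(x)\rangle\ge-1$. For almost every $x$ with $g_J(x)\le1$, we have $\langle x-u,\nabla F(x)\rangle\ge1$.*

*Proof:* Choosing $a_i=4/c_i$ in the definition of the wall gives

$$W_j(u)\le1+4\theta(m-1+\sqrt m)\le\frac43.$$

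Also, $\ell_{j,i}(u)\le-4$. Thus, $\phi(u)\le-4$ for every $\phi$ in (7). Moreover, $g_j(u)=4-\theta W_j(u)/\sqrt m\ge1$.

At almost every $x$, the function $F$ and all the walls are differentiable. At such a point, $\nabla F(x)$ is the gradient of any branch attaining the maximum. Concavity of $g_j$ gives

$$\langle x-u,-\nabla Q_j(x)\rangle\ge\psi'(g_j(x))\big(g_j(u)-g_j(x)\big)\ge0,$$

because $\psi'(g_j(x))=0$ unless $g_j(x)<1$. Convexity of $\phi$ now yields

$$\langle x-u,\nabla F(x)\rangle\ge\phi(x)-\phi(u)\ge G(x)+4.\tag{8}$$

The first claim follows from $G\ge W_1-6\ge-5$.

For the second, let $j$ be the smallest index with $g_j(x)\le1$. Then $Q_{j-1}(x)=1$. If $W_j(x)>6$, then $G(x)>0$. Otherwise,

$$G(x)\ge\ell_{j,m}(x)=-g_j(x)-\frac{\theta W_j(x)}{\sqrt m}-1\ge-3.$$

In both cases, (8) proves the claim. ∎

### B. Information revealed by a query

Put $N:=Jm$. Give $v_{j,i}$ and $\ell_{j,i}$ the index $(j-1)m+i$, and fix $t\in\{0,\dots,N-1\}$. Let $t_j$ be the number of vectors in block $j$ with index at most $t$. Let $\Pi_j$ project $\mathbb R^p$ onto the orthogonal complement of these $t_j$ vectors, and set

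$$\sigma_j(x):=\sqrt{1+\|\Pi_jx^j\|^2}.$$

We call $x$ *$(t,\tau)$-blind* if

$$|\langle v_{j,i},x^j\rangle|\le\tau\sigma_j(x)\qquad(j\in[J],\ t_j<i\le m).$$

Define $F_t$ by making three changes in (5):

1. In each wall $W_j$, require $a_i=0$ for $i>t_j$.
2. Replace $Q_j$ by zero for every $j\in[J]$ with $t_j<m$.
3. Delete the linear pieces of index greater than $t+1$.

The function $F_t$ is continuous and depends only on the first $t+1$ vectors.

**Lemma B.1** *If $x$ is $(t,\theta)$-blind, then $F(x)=F_t(x)$ and $g_J(x)\le0$.*

*Proof:* We check that none of the three changes affects the value at $x$.

*Walls.* Write $\chi(z):=\sqrt{1+\|z\|^2}$. Given $a\ge0$, put

$$z:=x^j-\sum_{i\le t_j}a_iv_{j,i},\qquad w:=\sum_{i>t_j}a_iv_{j,i}.$$

Then $\chi(z)\ge\sigma_j(x)$. For $i>t_j$, blindness gives $\langle z,v_{j,i}\rangle=\langle x^j,v_{j,i}\rangle\le\theta\chi(z)$. By convexity,

$$\chi(z-w)\ge\chi(z)-\frac{\langle z,w\rangle}{\chi(z)}\ge\chi(z)-\theta\sum_{i>t_j}a_i.$$

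Hence, setting $a_i=0$ for $i>t_j$ never increases the expression minimized in $W_j(x)$. This justifies the first change and shows that

$$W_j(x)\ge\sigma_j(x).\tag{9}$$

*Gates.* If $t_j<m$, then blindness and (9) give $g_j(x)\le0$, so $Q_j(x)=0$. Since $t<N$, this applies in particular to $j=J$.

*Linear pieces.* Let $(j_0,i_0)$ have index $t+1$. If $j>j_0$, then $Q_{j-1}(x)=0$ and $\ell_{j,i}(x)\le\theta\sigma_j(x)\le W_j(x)$. The corresponding term of $G$ is thus at most $W_j(x)-6$.

It remains to consider $j=j_0$ and $i>i_0$. If $\sigma_j(x)\le12$, then

$$\ell_{j,i}(x)-\ell_{j,i_0}(x)\le2\theta\sigma_j(x)-\frac1m\le0.$$

If $\sigma_j(x)>12$, then

$$\ell_{j,i}(x)\le\theta\sigma_j(x)\le\sigma_j(x)-6\le W_j(x)-6.$$

Every deleted term is therefore dominated by a retained one. ∎

Fix an infinitely differentiable probability density supported in the ball of radius $r:=\theta/(8L)$. Let $\tilde F$ and $\tilde F_t$ be the convolutions of $F$ and $F_t$ with this density. Then $\tilde F$ is infinitely differentiable and retains the properties in Lemma A.1.

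**Lemma B.2** *For every $x$, we have $\langle x-u,\nabla\tilde F(x)\rangle\ge-5/4$. If $x$ is $(t,\theta/2)$-blind, then $\tilde F=\tilde F_t$ near $x$, and $\langle x-u,\nabla\tilde F(x)\rangle\ge3/4$.*

*Proof:* The quantity $\langle x-u,\nabla\tilde F(x)\rangle$ is an average of $\langle x-u,\nabla F(y)\rangle$ over $\|y-x\|\le r$. Replacing $x-u$ by $y-u$ changes it by at most $rL\le1/4$. Lemma A.2 gives the first claim.

Suppose that $x$ is $(t,\theta/2)$-blind and $\|y-x\|\le2r$. Since $\sigma_j$ is 1-Lipschitz and at least 1, for $i>t_j$ we have

$$|\langle v_{j,i},y^j\rangle|\le\frac\theta2\sigma_j(y)+4r\le\theta\sigma_j(y).$$

Thus, Lemma B.1 applies throughout the ball of radius $2r$ about $x$. It gives $\tilde F=\tilde F_t$ within distance $r$ of $x$. It also gives $g_J\le0$ on that ball, so the second part of Lemma A.2 yields the bound $3/4$. ∎

### C. Proof of Theorem IV.1

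Let $C:=20000$. Suppose that $J$ and $m$ satisfy

$$CJm\le\kappa^2,\qquad C(J-1)\le\nu,\qquad CJm^2\Lambda\le d.\tag{10}$$

We first show that no $(K,s)$-algorithm with $K<N=Jm$ satisfies (4). Note that

$$p\ge\frac d{2J}\ge10^4m^2\Lambda\ge2m.$$

*Step 1: Scaling.* Define

$$\lambda:=\frac{6\sqrt{Jm}}R,\qquad f(x):=4\epsilon^2\tilde F(\lambda x),\qquad u^\star:=\frac u\lambda.$$

Since $\|u\|^2=16J(2m-1)\le32Jm$, we have $\|u^\star\|\le R$. Lemma A.1, (10), and $\nu\le\kappa$ give

$$\|\nabla f\|\le\frac{\epsilon^2}R\Big(24\sqrt{Jm}+240\sqrt{J(J-1)}\Big)\le\frac{\epsilon^2\kappa}R\Big(\frac{24}{\sqrt C}+\frac{480}C\Big)\le M.$$

If $J=1$, then $f$ is convex. Otherwise, its weak convexity parameter is at most

$$4\epsilon^2\lambda^2\cdot\frac{40}m=\frac{5760J\epsilon^2}{R^2}\le\frac{11520(J-1)\epsilon^2}{R^2}\le\rho.$$

Hence, $f\in\mathcal F(M,\rho)$ for every choice of the orthonormal vectors.

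*Step 2: One vector per iteration.* Draw the $J$ orthonormal systems uniformly, independently of each other and of the algorithm's seed. As in [6], [11], consider an auxiliary run. In this run, iteration $k$ is answered using $4\epsilon^2\tilde F_{k-1}(\lambda\,\cdot)$ in place of $f$.

By induction, the points of iteration $k$ depend only on the seed and the first $k-1$ vectors. The output depends only on the seed and the first $K$ vectors. Let $\mathcal E$ be the event that, after multiplication by $\lambda$, all points of each iteration $k$ are $(k-1,\theta/2)$-blind and the output is $(K,\theta/2)$-blind.

Condition on the seed and the first $t$ vectors. Each remaining vector $v_{j,i}$ is uniform on the unit sphere of the range of $\Pi_j$, whose dimension is at least $p/2$. By (3), it violates the blindness condition at a given point with probability at most

$$2\exp\Big(-\frac p{9216m^2}\Big)\le2e^{-\Lambda}.$$

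There are at most $(Ks+1)N\le d^2s$ pairs of a point and a vector. Therefore,

$$\mathbb P(\mathcal E^c)\le2d^2se^{-\Lambda}=\frac1{16}.\tag{11}$$

On $\mathcal E$, the true and auxiliary runs coincide. Indeed, if they agree before iteration $k$, they select the same points in that iteration. Lemma B.2 shows that the two functions agree near each of these points, so their derivatives of all orders agree there.

*Step 3: Failure of (4).* By (11), some fixed choice of the vectors satisfies $\mathbb P(\mathcal E^c)\le1/8$, where the probability is now over the seed alone. We have

$$\langle\hat x-u^\star,\nabla f(\hat x)\rangle=4\epsilon^2\langle\lambda\hat x-u,\nabla\tilde F(\lambda\hat x)\rangle.$$

For that choice, Lemma B.2 gives

$$\mathbb E[\langle\hat x-u^\star,\nabla f(\hat x)\rangle]\ge4\epsilon^2\Big(\frac78\cdot\frac34-\frac18\cdot\frac54\Big)=2\epsilon^2.\tag{12}$$

This contradicts (4), and so $K^\star(\rho,s)\ge Jm$.

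*Step 4: Choice of $J$ and $m$.* Put

$$A_1:=\frac{\kappa^2}C,\qquad A_2:=1+\frac\nu C,\qquad A_3:=\frac d{C\Lambda},\qquad T:=\min\{A_1,\sqrt{A_2A_3},A_3\}.$$

The right-hand side of (6) is at most $T/3$, so (6) is trivial if $T<1$. Otherwise, take

$$J:=\lfloor\min\{A_1,A_2,A_3\}\rfloor,\qquad m:=\Big\lfloor\min\big\{A_1/J,\sqrt{A_3/J}\big\}\Big\rfloor.$$

These are positive integers satisfying (10). We have $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $\sqrt{A_1A_3}\ge T$. Hence,

$$Jm\ge\frac12\min\{A_1,\sqrt{JA_3}\}\ge\frac T{2\sqrt2}\ge\frac T3.$$

This proves i).

*Step 5: The cube.* The argument used the set $X$ only through $u^\star\in X$. Each $u^j$ is uniform on a sphere of radius at most $\sqrt{32m}$ in $\mathbb R^p$. Apply (3) with $\tau^2=2\ln(4d)/p$ to each coordinate. With probability at least $1/2$,

$$\|u^\star\|_\infty^2\le\frac{64m\ln(4d)}{p\lambda^2}\le\frac{4R^2\ln(4d)}d=\frac D4.$$

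Conditional on this event, (11) gives $\mathbb P(\mathcal E^c)\le1/8$. The vectors in Step 3 can thus be chosen with $u^\star$ in the cube. Inequality (12) and Step 4 then prove ii). ∎

### D. Proof of Theorem IV.2

By scaling, assume that $M=R=1$, so the target in (4) is $1/\kappa$. In this section, set $r:=1/(16\kappa)$.

*Step 1: Smoothing.* Let $\xi$ be uniform in the unit ball, and define $\bar f(x):=\mathbb E[f(x+r\xi)]$. If $\omega$ is uniform on the unit sphere, the divergence theorem gives

$$\nabla\bar f(x)=\mathbb E[\nabla f(x+r\xi)]=\frac dr\,\mathbb E[f(x+r\omega)\,\omega].$$

Thus, $\nabla\bar f$ is $(d/r)$-Lipschitz.

Draw independent copies $\xi_1,\dots,\xi_n$ of $\xi$, and put $\hat f(x):=n^{-1}\sum_if(x+r\xi_i)$. This function is convex, differentiable, and 1-Lipschitz. One query to it consists of $n$ simultaneous queries to $f$.

Let $\eta:=r^3/(4d)$. The ball of radius 2 has an $(\eta/4)$-net of size at most $(1+16/\eta)^d$, and $\hat f-\bar f$ is 2-Lipschitz. By Hoeffding's inequality, $|\hat f-\bar f|\le\eta$ on that ball, except with probability at most

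$$2(1+16/\eta)^d\exp\big(-n\eta^2/(8r^2)\big).$$

Choose $n$, polynomial in $d$ and $\kappa$, so that this is at most $r/2$.

On the good event, take $x\in X$, a unit vector $w$, and $t=r^2/d$. Convexity gives

$$\langle\nabla\hat f(x),w\rangle\le\frac{\hat f(x+tw)-\hat f(x)}t\le\langle\nabla\bar f(x),w\rangle+\frac{dt}{2r}+\frac{2\eta}t.$$

The last two terms sum to $r$. Therefore,

$$\|\nabla\hat f(x)-\nabla\bar f(x)\|\le r\qquad(x\in X).\tag{13}$$

*Step 2: Penalizing the constraint.* Define

$$\pi(x):=\int_0^{\|x\|}\min\Big\{2,\ \frac{2(\tau-1+3r)_+}r\Big\}\,d\tau,\qquad h_0:=\hat f+\pi.$$

The function $h_0$ is convex, differentiable, coercive, and 3-Lipschitz. The gradient of $\pi$ points radially outward. It vanishes for $\|x\|\le1-3r$ and has norm 2 for $\|x\|\ge1-2r$. Hence,

$$\|\nabla h_0(x)\|<1\ \Longrightarrow\ \|x\|<1-2r,\tag{14}$$

$$\langle y-x,\nabla\pi(x)\rangle\le6r\qquad(x,y\in X).\tag{15}$$

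*Step 3: Recursive regularization.* Set

$$T:=\lceil\log_2(2d/r^2)\rceil,\qquad\mu:=r/T,\qquad R_l:=2^{-l},\qquad z_0:=0.$$

For $l=1,\dots,T$, compute $z_l$ with $h_{l-1}(z_l)-\min h_{l-1}\le\mu R_l$, and define

$$h_l(x):=h_{l-1}(x)+\mu\sqrt{R_l^2+\|x-z_l\|^2}.$$

Every minimizer $x^\star$ of $h_l$ lies within distance $2R_l$ of $z_l$. For $l=0$, this follows from (14). For $l\ge1$, the inequality $h_l(x^\star)\le h_l(z_l)$ gives

$$\mu\sqrt{R_l^2+\|x^\star-z_l\|^2}\le h_{l-1}(z_l)-h_{l-1}(x^\star)+\mu R_l\le2\mu R_l.$$

We can therefore compute $z_l$ by Proposition III.2, starting from $z_{l-1}$, with $L=4$, radius $4R_l$, and accuracy $\mu R_l$. The ratio in that proposition is $16/\mu=256T\kappa$ at every stage.

Give each call failure probability $r/(2T)$, and stop it at its stated budget. In total, we use $\tilde{\mathcal O}(d^{1/3}\kappa^{2/3})$ iterations and polynomially many queries. Finally, output

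$$\hat x:=P_X(z_T+r\xi),$$

where $\xi$ is drawn afresh.

*Step 4: The certificate.* With probability at least $1-r$, (13) holds and all calls succeed. On this event, let $x^\star$ minimize $h_T$. Each regularizer is $\mu$-Lipschitz, so

$$\|\nabla h_0(x^\star)\|\le T\mu=r,\qquad\|z_T-x^\star\|\le2R_T\le\frac{r^2}d.$$

By (14), $z_T+r\xi\in X$, so the projection has no effect. For every $y\in X$, (15) gives

$$\langle x^\star-y,\nabla\hat f(x^\star)\rangle=\langle x^\star-y,\nabla h_0(x^\star)\rangle+\langle y-x^\star,\nabla\pi(x^\star)\rangle\le8r.$$

By (13) and the Lipschitz bound on $\nabla\bar f$, we have $\|\nabla\bar f(z_T)-\nabla\hat f(x^\star)\|\le2r$. Consequently,

$$\mathbb E_\xi[\langle\hat x-y,\nabla f(\hat x)\rangle]\le r+\|z_T-x^\star\|+\langle x^\star-y,\nabla\bar f(z_T)\rangle\le14r.$$

On the complementary event, the inner product is at most 2. The overall expectation is thus at most $16r=1/\kappa$. ∎

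### E. Proof of Proposition III.1

i) Let $x_1=0$ and $x_{k+1}=P_X(x_k-\alpha\nabla f(x_k))$, with $\alpha=R/(M\sqrt K)$. For $x\in X$,

$$2\alpha\langle x_k-x,\nabla f(x_k)\rangle\le\|x_k-x\|^2-\|x_{k+1}-x\|^2+\alpha^2M^2.$$

Summing bounds the left-hand side of (1) by $MR/\sqrt K$. This is at most $\epsilon^2$ when $K\ge\kappa^2$.

ii) Start with the body $X$, and at iteration $k$ query the centroid $x_k$ of the current body. If $\nabla f(x_k)=0$, output $x_k$. Otherwise, retain the points $z$ with $\langle z-x_k,\nabla f(x_k)\rangle\le0$.

A halfspace whose boundary passes through the centroid contains at most a fraction $1-1/e<e^{-1/3}$ of the volume [17]. After $K=\lceil3d\ln(2\kappa)\rceil$ iterations, the remaining fraction is less than $(2\kappa)^{-d}$. Thus, for each $x\in X$, some point $z\in x+(X-x)/(2\kappa)$ has been removed at some iteration $k$. For that $k$,

$$\langle x_k-x,\nabla f(x_k)\rangle\le\langle z-x,\nabla f(x_k)\rangle\le\frac{MR}\kappa=\epsilon^2.$$

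The minimax theorem gives a probability vector on $[K]$, determined by the observed points and gradients, whose weighted average satisfies this bound for all $x\in X$. Drawing $\hat x$ from the iterates with these probabilities proves (4). ∎
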